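# Simulating hierarchical Archimedean copulas with finitely monotone generators: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mai (2019) gives two simulation algorithms for two-level hierarchical Archimedean copulas whose inner generators need only be monotone of finite order. The outer generator is the Laplace transform of a positive random variable. It is linked to the inner generators by alternating functions of finite order or, if that variable is integer-valued, by negative logarithms of positive generators. We prove both algorithms at once, in their original generality, from the product rule and the volume of a simplex. No composition theorem or representation theorem for multiply monotone functions is invoked. For alternating links, the same argument gives a sampling scheme in dimension $d$ when the outer generator is merely $d$-monotone.

**Keywords:** hierarchical Archimedean copula, simulation, $d$-monotone, Williamson transform

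**MSC:** 60E05, 62H99, 65C10

## 1 Introduction

A hierarchical Archimedean copula joins several Archimedean copulas, one for each group of components, by a further Archimedean copula, see [5, p. 88]. The result is a distribution function only if the generators involved are compatible. The most useful proof of compatibility is the construction of a random vector, because it also tells us how to simulate.

For completely monotone generators such constructions are due to [8] and [1]. Compatibility under monotonicity conditions of finite order is established analytically in [14], see also [13]. Simulation algorithms with inner generators of finite order are the main result of Mai [7, Lemmas 3.1 and 3.3]. The two proofs given there, the only ones we know of, are brief because they draw on three outside results: a composition theorem from Ressel's theory of higher order monotone functions [11, Theorem 12], Williamson's representation theorem [15], and the link between Archimedean copulas and $\ell_1$-norm symmetric distributions [9].

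The present article shows that elementary calculus suffices. Its contributions are the following:

- Both results of [7] are deduced from a single lemma, whose proof uses only the product rule and Tonelli's theorem. None of the three results above is assumed.
- The random radii required by the algorithms are constructed directly, as side lengths of horizontal slices under the graph of one monotone function.
- The lemma also covers $d$-monotone outer generators, provided the links to the inner generators are alternating. The relaxation to this case is posed as an open problem in [7, Section 3.1].

Section 2 fixes notation and reviews the existing argument. Section 3.1 contains the proof, and Section 3.2 the extension. Section 4 concludes.

## 2 Mathematical preliminaries and existing results

We write $|\vec x|$ for the sum of the components of $\vec x$, and we set $x_+^0:=1_{\{x>0\}}$. Inequalities between vectors, and scalar functions of vectors, are read componentwise. A function on $(0,\infty)$ is called *AC* if it is absolutely continuous on compact subintervals. Identities for its derivative are meant almost everywhere.

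### 2.1 Mathematical background

A function $f$ on $(0,\infty)$ is *$1$-monotone* if it is non-negative and non-increasing. Sums and products of such functions are again $1$-monotone. For $n\ge2$, it is *$n$-monotone* if $(-1)^kf^{(k)}$ exists and is non-negative for $0\le k\le n-2$, and is non-increasing and convex for $k=n-2$. A convex function is an indefinite integral of its monotone right derivative. Hence, with the last derivative taken from the right,

$$(-1)^kf^{(k)}\ \text{ is $1$-monotone for } k\le n-1,\ \text{ and AC for } k\le n-2. \tag{1}$$

A non-decreasing function $g$ is *$n$-alternating* if $-g$ meets the same requirements, apart from the sign of $-g$ itself. For $n\ge 2$, the function $g$ is then AC and $g'$ is $(n-1)$-monotone.

As in [9], a *generator* is a continuous, non-increasing function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=1$ and $\varphi(\infty)=0$ that decreases strictly while it is positive. The last property is automatic for convex $\varphi$. We denote the set of $n$-monotone generators by $\Phi_n$, and put $\varphi^{-1}(u):=\inf\{t:\varphi(t)\le u\}$ and $C_\varphi(\vec u):=\varphi(|\varphi^{-1}(\vec u)|)$.

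The *Williamson-$n$-transform* of a random variable $R$ with values in $(0,\infty)$ is

$$t\mapsto\mathbb E\big[(1-t/R)_+^{n-1}\big],\qquad t\ge0.$$

For $n=1$ this is the survival function of $R$.

We need one fact from geometry. For $n\ge2$ the simplex

$$\Delta(r):=\{\vec y\in(0,\infty)^{n-1}:|\vec y|<r\}\quad\text{has volume}\quad \kappa\, r_+^{n-1},\qquad \kappa:=1/(n-1)!. \tag{2}$$

Let $\vec\epsilon$ consist of $n$ iid unit exponentials, and put $\vec S:=\vec\epsilon/|\vec\epsilon|$. Since the density of $\vec\epsilon$ depends only on the sum of its arguments, $\vec S$ is independent of $|\vec\epsilon|$ and $(S_1,\dots,S_{n-1})$ is uniform on $\Delta(1)$, see also [2, Theorem 5.2]. For $r>0$ and $\vec x\ge\vec 0$, the inequality $r\vec S>\vec x$ says that the first $n-1$ components of $r\vec S-\vec x$ lie in $\Delta(r-|\vec x|)$. By (2), every positive $R$ independent of $\vec S$ therefore satisfies

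$$\mathbb P(R\,\vec S>\vec x)=\mathbb E\big[(1-|\vec x|/R)_+^{n-1}\big],\qquad \vec x\in[0,\infty)^n. \tag{3}$$

This holds trivially for $n=1$ as well.

Finally, let $d=d_1+\dots+d_J\ge2$, and split $d$-dimensional vectors into blocks $\vec u=(\vec u_1,\dots,\vec u_J)$ of sizes $d_1,\dots,d_J$. Given an *outer generator* $\varphi_0$ and *inner generators* $\varphi_1,\dots,\varphi_J$, the function to be sampled is

$$C(\vec u):=C_{\varphi_0}\big(C_{\varphi_1}(\vec u_1),\dots,C_{\varphi_J}(\vec u_J)\big),\qquad \vec u\in[0,1]^d. \tag{4}$$

Throughout, $\vec S_1,\dots,\vec S_J$ are versions of $\vec S$ in dimensions $d_1,\dots,d_J$, independent of each other and of all other variables drawn.

### 2.2 Overview of known and new results

We keep the labels of [7].

- Conditions on the outer generator:
  - $(O_0)$ $\varphi_0\in\Phi_d$.
  - $(O_1)$ $\varphi_0(t)=\mathbb E[e^{-tM}]$ for a random variable $M$ with values in $(0,\infty)$.
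  - $(O_2)$ $O_1$ holds and $M$ takes values in $\mathbb N$.
- Conditions on the *links* $g_j$, where $\varphi_j=\varphi_0\circ g_j$ for $j=1,\dots,J$:
  - $(I_0)$ $g_j=-\log h_j$ for a strictly positive $h_j\in\Phi_{d_j}$.
  - $(I_1)$ $g_j$ is a $d_j$-alternating bijection of $[0,\infty)$.

Under either of $I_0$ and $I_1$, each $g_j$ is an increasing bijection of $[0,\infty)$, and in particular continuous. Known results ($\diamond$) and those of this article ($*$) compare as follows:

- $\diamond$ [8] samples $C$ under $O_1\cap I_1$ if all $g_j'$ are completely monotone, and [1] under $O_2\cap I_0$ if all $h_j$ are.
- $\diamond$ [7] samples $C$ under $O_1\cap I_1$ and under $O_2\cap I_0$, without these restrictions.
- $*$ Theorem 3.2 is this result of [7], with a self-contained proof.
- $\diamond$ [14] shows analytically that $C$ is a copula under $O_0\cap I_1$.
- $*$ Theorem 3.4 samples $C$ under $O_0\cap I_1$.

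### 2.3 The existing proof and idea for simplification

The algorithms in [7] are instances of the model $(R_1\vec S_1,\dots,R_J\vec S_J)$ of [12]. Given $M=m$, the radius $R_j$ is to have Williamson transform $e^{-mg_j}$. We retain from [7] the short computation that then leads to $C$.

The real task is to show that such a radius exists. In [7] this is done separately for the two sets of conditions, by showing $e^{-mg_j}\in\Phi_{d_j}$ with the composition theorem and then applying Williamson's theorem. For integer powers one could instead take componentwise extrema of iid vectors, as in [4, Proposition 2.7]. That device does not by itself identify the radius, and it does not cover real $m$.

Our starting point is that both cases obey a recursion of the form $-f_k'=v\,f_{k+1}$. It makes the $(d_j-1)$-th derivative of $e^{-mg_j}$, up to sign, a sum of products of $1$-monotone functions. The radius can be read off from the level sets of this derivative.

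Both devices are classical. The first is a finite-order form of the textbook argument for compositions of completely monotone functions [3, Section XIII.4], and products of multiply monotone functions are treated already in [15]. The second is the slicing behind Khintchine's theorem on unimodal densities [6], carried out over a simplex. It recovers the existence part of Williamson's theorem in a few lines. Our point is that these two devices make up the entire proof.

## 3 Simulation algorithms from the product rule

### 3.1 The conditions $O_1\cap I_1$ and $O_2\cap I_0$

**Lemma 3.1** (Existence of the radius). *Let $n\ge2$, let $f_0,\dots,f_{n-1}$ be $1$-monotone, and let $v$ be $(n-1)$-monotone. Suppose that $f_0(0)=f_0(0+)=1$, that $f_0(\infty)=0$, and that $f_0,\dots,f_{n-2}$ are AC with*

$$-f_k'=v\,f_{k+1},\qquad k=0,\dots,n-2. \tag{5}$$

*Then $f_0$ is the Williamson-$n$-transform of a random variable $R$ with values in $(0,\infty)$.*

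*Proof.* Put $v_i:=(-1)^iv^{(i)}$. We claim that, for $k\le n-1$, the function $w_k:=(-1)^kf_0^{(k)}$ is a finite sum of products of functions from the list $f_0,\dots,f_k,v_0,\dots,v_{k-1}$. This is clear for $k=0$. If $k\le n-2$, all members of the list are AC, and $-\mathrm d/\mathrm dt$ turns $f_l$ into $v_0f_{l+1}$ and $v_i$ into $v_{i+1}$. So the product rule gives the claim for $k+1$. All factors are $1$-monotone by assumption and (1), hence so is every $w_k$.

If $k\le n-2$ and $w_k(\infty)=0$, then $w_k(t)=\int_0^\infty w_{k+1}(t+y)\,\mathrm dy$ for $t>0$. This in turn forces the monotone function $w_{k+1}$ to vanish at infinity. Starting from $w_0=f_0$, we find that $w:=w_{n-1}$ satisfies $w(\infty)=0$ and

$$f_0(t)=\int_{(0,\infty)^{n-1}}w(t+|\vec y|)\,\mathrm d\vec y,\qquad t>0.$$

For $z>0$, the set $\{s>0:w(s)>z\}$ is an interval from $0$ to some $\rho(z)\in[0,\infty)$. Slicing the region under the graph of the integrand at height $z$, Tonelli's theorem and (2) give

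$$f_0(t)=\int_0^\infty\operatorname{vol}\Delta\big(\rho(z)-t\big)\,\mathrm dz=\kappa\int_0^\infty\big(\rho(z)-t\big)_+^{n-1}\,\mathrm dz. \tag{6}$$

Letting $t\downarrow0$ shows that $\kappa\rho^{n-1}$ is a probability density. If $Z$ has this density, then $R:=\rho(Z)$ lies in $(0,\infty)$ almost surely, and (6) reads $f_0(t)=\mathbb E[(1-t/R)_+^{n-1}]$. $\square$

If the $f_k$ are jointly measurable in $t$ and a parameter, then by construction $w$, $\rho$ and the law of $R$ depend measurably on that parameter. We may therefore randomize it.

**Theorem 3.2** (Simulation under $O_1\cap I_1$ or $O_2\cap I_0$; [7, Lemmas 3.1 and 3.3]). *Assume $O_1\cap I_1$ and let $m$ range over $(0,\infty)$, or assume $O_2\cap I_0$ and let $m$ range over $\mathbb N$.*

*(a) For all $j$ and $m$, the function $e^{-mg_j}$, which equals $h_j^m$ in the second case, is the Williamson-$d_j$-transform of a positive random variable.*

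*(b) Draw $M$ with Laplace transform $\varphi_0$. Given $M=m$, draw independent $R_1,\dots,R_J$ with the transforms in (a). Then*

$$\vec U:=\big(\varphi_1(R_1\vec S_1),\dots,\varphi_J(R_J\vec S_J)\big) \tag{7}$$

*has distribution function $C$.*

*Proof.* (a) For $d_j=1$ we only need that $e^{-mg_j}$ is a survival function, which is clear. Otherwise apply Lemma 3.1 with $n=d_j$ and

$$\begin{aligned}
f_k&=m^ke^{-mg_j}, & v&=g_j' &&\text{under } I_1,\\
f_k&=m(m-1)\cdots(m-k+1)\,h_j^{m-k},\quad & v&=-h_j' &&\text{under } I_0.
\end{aligned}$$

In both lines (5) is the chain rule, and the $f_k$ are $1$-monotone. In the second line this is because $m\in\mathbb N$, so that $f_k\equiv0$ for $k>m$.

(b) Put $\vec X:=(R_1\vec S_1,\dots,R_J\vec S_J)$. Conditioning on $M$ and using (3) in each block gives, for $\vec x\ge\vec 0$,

$$\mathbb P(\vec X>\vec x)=\mathbb E\Big[\prod_{j=1}^Je^{-Mg_j(|\vec x_j|)}\Big]=\varphi_0\Big(\sum_{j=1}^Jg_j(|\vec x_j|)\Big). \tag{8}$$

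For $\vec u\in(0,1]^d$ choose $\vec x_j:=\varphi_j^{-1}(\vec u_j)$. Then $\{\vec X>\vec x\}=\{\vec U<\vec u\}$ and $C_{\varphi_j}(\vec u_j)=\varphi_0(g_j(|\vec x_j|))$, so (8) becomes $\mathbb P(\vec U<\vec u)=C(\vec u)$. In particular each component of $\vec U$ is uniform on $[0,1]$, and "$<$" may be replaced by "$\le$". If a component of $\vec u$ is zero, both sides vanish. $\square$

This completes the proof of the results of [7].

**Remark 3.3** (The role of integrality). *The assumption $m\in\mathbb N$ served only to make $f_0,\dots,f_{d_j-1}$ $1$-monotone. They have this property for real $m\ge d_j-1$, too. Under $I_0$, the theorem thus remains true for every positive $M$ with values in $\mathbb N\cup[\max_jd_j-1,\infty)$.*

### 3.2 Relaxing the condition $O_1$ to $O_0$

In (8), the variable $M$ serves only to write $\varphi_0(t_1+\dots+t_J)$ as a mixture of products. Formula (3) provides such a mixture for every $\varphi_0\in\Phi_d$. The mixing variable is then a Liouville vector in the sense of [10].

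**Theorem 3.4** (Simulation under $O_0\cap I_1$). *Assume $O_0\cap I_1$. The radii in the following algorithm exist, and its output has distribution function $C$.*

*(i) Draw $R_0$ with Williamson-$d$-transform $\varphi_0$ and, independently, a vector $\vec\eta=(\vec\eta_1,\dots,\vec\eta_J)$ of $d$ iid unit exponentials. Set $A_j:=R_0\,|\vec\eta_j|/|\vec\eta|$.*

*(ii) Given $\vec A=(A_1,\dots,A_J)$, draw independent $R_1,\dots,R_J$ such that $R_j$ has Williamson-$d_j$-transform $(1-g_j/A_j)_+^{d_j-1}$.*

*(iii) Return the vector $\vec U$ in (7).*

*Proof.* The radius $R_0$ exists by Lemma 3.1 with $f_k=(-1)^k\varphi_0^{(k)}$ and $v=1$. Given $A_j=a$, we take $R_j=g_j^{-1}(a)$ if $d_j=1$. Otherwise we apply the lemma with $n=d_j$ and

$$f_k=\frac{(n-1)!}{(n-1-k)!\;a^k}\,\Big(1-\frac{g_j}{a}\Big)_+^{n-1-k},\qquad v=g_j'.$$

The vector $\vec T:=R_0\,\vec\eta/|\vec\eta|$ has blocks $A_j\,\vec\eta_j/|\vec\eta_j|$. The directions $\vec\eta_j/|\vec\eta_j|$ are independent of each other and of $(R_0,|\vec\eta_1|,\dots,|\vec\eta_J|)$, hence of $\vec A$. Take $\vec x\ge\vec0$ with $|\vec x_j|=t_j$ and compute $\mathbb P(\vec T>\vec x)$ by (3), once in dimension $d$ and once blockwise given $\vec A$. This yields

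$$\varphi_0(t_1+\dots+t_J)=\mathbb E\Big[\prod_{j=1}^J(1-t_j/A_j)_+^{d_j-1}\Big],\qquad t_1,\dots,t_J\ge0.$$

Now let $\vec X:=(R_1\vec S_1,\dots,R_J\vec S_J)$. By (3) and step (ii), $\mathbb P(\vec X>\vec x)$ equals the right-hand side at $t_j=g_j(|\vec x_j|)$. So $\vec X$ again has the survival function in (8), and we conclude as in Theorem 3.2.

The only new point is that $\varphi_0$ may vanish, in which case $\varphi_0^{-1}(\varphi_0(t))=\min\{t,\varphi_0^{-1}(0)\}$. If this truncation affects some $g_j(|\vec x_j|)$, then both (8) and $C(\vec u)$ are zero, so they still agree. $\square$

As in [7], an implementation requires samplers for the univariate radii. These can be very simple.

**Example 3.5.** Let $d_j=2$ and take the link $g_j(t)=\min\{t,\alpha+\beta t\}$ of [7, Example 3.2], with $\alpha>0$ and $0<\beta<1$. Its kink is at $t^*=\alpha/(1-\beta)$. If $A_j=a\le t^*$, then $(1-g_j(t)/a)_+=(1-t/a)_+$, so $R_j=a$. If $a>t^*$, comparing both sides on $[0,t^*]$ and on $[t^*,\infty)$ shows

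$$\Big(1-\frac{g_j(t)}a\Big)_+=\frac\alpha a\Big(1-\frac t{t^*}\Big)_++\Big(1-\frac\alpha a\Big)\Big(1-\frac{\beta t}{a-\alpha}\Big)_+ .$$

Thus $R_j=t^*$ with probability $\alpha/a$, and $R_j=(a-\alpha)/\beta$ otherwise. Step (ii) costs at most one coin toss per group, where the sampler in [7] uses rejection loops.

For two such groups we may choose $\varphi_0(t)=(1-t)_+^3$, which lies in $\Phi_4$ but is not completely monotone. Then $R_0=1$, the variable $A_1$ is $\mathrm{Beta}(2,2)$-distributed, and $A_2=1-A_1$.

## 4 Conclusion

The two algorithms of [7] rest on one recursion, which makes a single derivative monotone, and on the volume of a simplex, which turns that derivative into a random radius. The same two facts give a sampling scheme for $d$-monotone outer generators with $d_j$-alternating links. We have considered two levels of nesting only, and we have not addressed links of type $I_0$ beyond the outer generators of Theorem 3.2 and Remark 3.3.
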